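# Limits of Weight Selection in Model Averaging With Fragmentary Data

Claude

*Autonomous unpublished manuscript*

When data are merged from several sources, few subjects may have every covariate, although each smaller candidate model can be fitted on many subjects. We determine how much the additional subjects can help in choosing model averaging weights. Suppose that there are $N$ complete cases and that every other candidate is fitted on at least $m$ subjects. We consider normal linear models with known error variance, bounded signal, at most $N/2$ normal covariates missing completely at random, and polynomially many patterns. If the best average has total squared error $O(\xi)$, where $\log N\le\xi\le\sqrt N$, the minimax excess loss is, in probability, of exact order
$$\sqrt{\log N}\,\min\{(N\xi)^{1/4},\ \sqrt\xi+N/\sqrt m\}.$$
Hence the oracle loss needed to guarantee asymptotic optimality does not fall until $m$ is about $N^{4/3}$, and it reaches its floor of $\log N$ when $m$ is about $N^2$. Weights computed from the complete cases alone obtain none of this gain. We also show that the optimality theorem of Fang, Lan, Tong, and Shao (2019) fails as stated, and that no other weight rule is optimal under its conditions.

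KEY WORDS: Asymptotic optimality; Convex aggregation; Cross-validation; Minimax lower bound; Missing covariates.

## 1. INTRODUCTION

A lender who combines card, shopping, and credit bureau records typically has many customers in each source and few in all of them. For such fragmentary data, Fang, Lan, Tong, and Shao (2019) fit one linear model for each pattern of available covariates, using every subject who has those covariates. They average the fits with weights chosen by delete-one cross-validation on the complete cases. Their Theorem 1 states that the resulting loss is asymptotically equivalent to the oracle loss, the smallest loss over all weights.

This procedure uses the incomplete cases for fitting but not for weighting. The incomplete cases do reveal how accurate each candidate is. They may, however, reveal nothing directly about how the errors of two candidates are correlated, and good weights depend on both. How many incomplete cases are needed before they help in choosing weights, and what error remains when they are unlimited?

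Asymptotic optimality has been studied extensively for complete data; see Li (1987), Hansen (2007), Wan, Zhang, and Zou (2010), Hansen and Racine (2012), Zhang (2021), and the review in Cui and Yang (2026). Peng (2025) obtained oracle inequalities and a lower bound for all-subset averaging. Xu and Zhang (2024) showed that loss optimality can fail when a candidate is true. For fragmentary data, Yuan, Fang, and Ni (2022) corrected the complete-case Mallows criterion by an effective model size and gave sufficient conditions for its optimality. Risebrow and Berrett (2026) found minimax rates for a different target, the regression coefficients.

The closest general benchmark is convex aggregation (Tsybakov 2003; Bellec 2018). With $N$ complete cases and a large number $K$ of candidates, its rate for the excess total squared error is $\sqrt{N\log K}$. This rate does not involve the incomplete cases.

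We answer both questions for normal data missing completely at random, with known error variance and bounded signal. Let $m$ be the smallest sample size of a candidate other than the full model. We prove a lower bound for all weight rules and construct one rule that attains it. In the worst case over designs with at most $N/2$ covariates and polynomially many patterns, optimality can be guaranteed exactly when the oracle loss dominates the level in Table 1.

Table 1. Order of the critical oracle loss, with $\ell=\log N$

| Sample size $m$ | Best weight rule | Lower bound for weights computed from complete cases |
|---|---|---|
| $N<m\le N^{4/3}\ell^{-1/3}$ | $N^{1/3}\ell^{2/3}$ | $N^{1/3}\ell^{2/3}$ |
| $N^{4/3}\ell^{-1/3}\le m\le N^2/\ell$ | $N\sqrt{\ell/m}$ | $N^{1/3}\ell^{2/3}$ |
| $m\ge N^2/\ell$ | $\ell$ | $N^{1/3}\ell^{2/3}$ |

We also give two examples that satisfy every condition of Fang et al. (2019). In the first, their weights lose a factor of at least the inverse proportion of complete cases. In the second, every estimator loses a factor $N^{1/10}$.

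Section 2 describes the setting and the new rule. Section 3 states the matching bounds, and Section 4 presents the examples. Section 5 concludes. Proofs are in the Appendix.

## 2. MODEL AVERAGING APPROACH

### 2.1 Setting and Idea

Let
$$y_i=\mu_i+\varepsilon_i,\qquad \mu_i=\sum_{j=1}^p\beta_jx_{ij},\qquad x_{i1}=1,\qquad i=1,\dots,n.$$
For subject $i$ we observe $y_i$ and the covariates in a set $D_i$ that contains the intercept. The distinct patterns are $\Delta_1=\{1,\dots,p\},\Delta_2,\dots,\Delta_K$, with $K\ge2$. Put
$$\mathcal S_k=\{i:D_i\supseteq\Delta_k\},\quad n_k=|\mathcal S_k|,\quad p_k=|\Delta_k|,\quad N=n_1,\quad m=\min_{k\ge2}n_k,\quad \ell=\log N.$$
Limits are taken as $N\to\infty$, and all model quantities may depend on $N$.

The vectors $y,\mu,\varepsilon\in\mathbb R^N$ refer to the complete cases $\mathcal S_1$. Let $P_k$ be the hat matrix of the regression on $\Delta_k$ over $\mathcal S_k$. Let $\Pi_k$ be the $N\times n_k$ matrix that extracts the complete cases. The $k$th candidate predicts $\mu$ by $\hat\mu_k=\Pi_kP_ky_{\mathcal S_k}$. For $w$ in the simplex $\mathcal H=\{w\in[0,1]^K:\sum_kw_k=1\}$, define
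$$\hat\mu(w)=\sum_kw_k\hat\mu_k,\qquad L(w)=\|\mu-\hat\mu(w)\|^2,\qquad L^*=\min_{w\in\mathcal H}L(w).$$
This is the loss used by Fang et al. (2019). A *weight rule* is any measurable function $\hat w$ of the observed data with values in $\mathcal H$. It is asymptotically optimal if
$$L(\hat w)/L^*\to_p1. \tag{1}$$

Our starting point is the ambiguity decomposition of Krogh and Vedelsby (1995),
$$L(w)=\sum_kw_k\|\mu-\hat\mu_k\|^2-V(w),\qquad V(w)=\sum_kw_k\|\hat\mu_k-\hat\mu(w)\|^2. \tag{2}$$
Since $V(w)$ is observed, only the $K$ individual losses need to be estimated. For $k\ge2$, this can be done from a residual variance based on at least $m$ subjects.

### 2.2 Weight Optimization

We take the error variance to be known and equal to one. Let $\hat\sigma_k^2=\|(I-P_k)y_{\mathcal S_k}\|^2/(n_k-p_k)$, and put
$$d_k=\operatorname{tr}(\Pi_kP_k\Pi_k^\top),\qquad \hat R_k=(N-d_k)(\hat\sigma_k^2-1)+d_k,\qquad \gamma=N/\sqrt m+\sqrt\ell.$$
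The quantity $d_k$ is an effective model size in the spirit of Yuan et al. (2022). For a constant $\kappa>0$, our first criterion is the penalized Mallows criterion
$$M(w)=\|y-\hat\mu(w)\|^2+\sum_kw_k\Big\{2d_k+\kappa\sqrt{\ell|\hat R_k|}\Big\}.$$

When $m\ge2N$, we build a second criterion from (2). Refit each model $k\ge2$ on $\mathcal S_k\setminus\mathcal S_1$. Let $\check\mu_k$, $\check\sigma_k^2$, and $\check V$ be the resulting versions of $\hat\mu_k$, $\hat\sigma_k^2$, and $V$. Choose a pilot weight $\check w$ that minimizes
$$\check F(w)=\sum_{k\ge2}w_kN(\check\sigma_k^2-1)-\check V(w)$$
over $\mathcal H_0=\{w\in\mathcal H:w_1=0\}$. Then set
$$\hat L_1=\sum_{k\ge2}\check w_k\{\|\hat\mu_1-\hat\mu_k\|^2+2d_k-\hat R_k\},\qquad F(w)=w_1\hat L_1+\sum_{k\ge2}w_k\hat R_k-V(w).$$
The proposed weight is
$$\hat w=\operatorname{argmin}\Big\{M(w):w\in\mathcal H,\ F(w)\le\min_{\mathcal H}F+\kappa\gamma\sqrt\ell\Big\}. \tag{3}$$
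If $m<2N$, the constraint involving $F$ is omitted. All these optimization problems are convex. Ties are broken by taking the minimizer of smallest norm.

*Remark 1.* The loss of the full model has mean $p$ and fluctuates on the scale $\sqrt p$, which can far exceed the accuracy we need. This is why $F$ uses $\hat L_1$ instead of $p$. The pilot avoids the complete-case responses so that it is independent of $\varepsilon$.

## 3. THEORETICAL RESULTS

We use two conditions.

(A1) The vectors $(x_{i2},\dots,x_{ip})$ are iid nonsingular normal. The errors are iid $N(0,1)$ and independent of the covariates. The sets $D_i$ are nonrandom.

(A2) $\operatorname{var}(\mu_i)\le1$, $p\le N/2$, and $K\le N^A$ for a fixed $A\ge1$.

Nonrandom $D_i$ correspond to missingness completely at random, conditionally on the patterns. No bound is placed on the eigenvalues of the covariance matrix.

We begin with an intermediate result. Let $b_k^2=\operatorname{var}(\mu_i\mid x_{ij},j\in\Delta_k)$ and $R_k=(N-d_k)b_k^2+d_k$. This is the risk of candidate $k$ given its own design matrix.

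**Lemma 1.** Under (A1) and (A2), there is a constant $C=C(A)$ such that, with probability $1-O(N^{-2})$,
$$\sum_kw_kR_k\le C\sqrt N\{\sqrt{L(w)}+\sqrt\ell\}\qquad\text{for all }w\in\mathcal H. \tag{4}$$

Thus an accurate average must be made mostly of fairly accurate candidates. This lets us express errors in terms of the oracle loss, however poor the worst candidate is. Define
$$\psi(\xi)=\sqrt\ell\,\min\{(N\xi)^{1/4},\ \sqrt\xi+N/\sqrt m\},\qquad \psi_0(\xi)=\sqrt\ell\,(N\xi)^{1/4}.$$
The main result is the following lower bound.

**Theorem 1.** Fix $a\in(0,1/8]$. There are constants $c,C>0$, depending only on $a$, with the following property. Let $m>N$ and $\xi\in[\ell,\sqrt N]$ be any sequences. For all large $N$ there is a finite family $\mathcal P_N$ of distributions satisfying (A1) and (A2), with common sets $D_i$, with $n_2=\dots=n_K=m$, and with $K\le N^a\psi(\xi)$, such that:

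(a) With probability tending to one uniformly over $\mathcal P_N$, $L^*\le C\xi$. If $N\ell/m=o(\xi)$, this improves to $\xi/2\le L^*\le2\xi$.

(b) Every estimator $\hat\nu$ of $\mu$ satisfies
$$\max_{P\in\mathcal P_N}P\{\|\hat\nu-\mu\|^2\ge c\psi(\xi)\}\ge3/4.$$

(c) Every weight rule satisfies
$$\max_{P\in\mathcal P_N}P\{L(\hat w)-L^*\ge c\psi(\xi)\}\ge2/3.$$

If $\psi$ is replaced throughout by $\psi_0$, there is a family for which (a) holds and (c) holds for every rule that depends only on the complete cases.

The rules in Theorem 1 may know the family, and in particular $\xi$ and the error variance. The next result shows that the bound is attained without knowledge of $\xi$.

**Theorem 2.** Assume (A1) and (A2), and let $\kappa$ be a sufficiently large constant depending only on $A$. With probability $1-O(N^{-2})$, the weight (3) satisfies
$$L(\hat w)-L^*\le C\psi(L^*+\ell),$$
where $C$ depends only on $A$ and $\kappa$.

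The term $N/\sqrt m$ in $\psi$ is the cost of estimating the individual risks. The term $\sqrt\xi$ remains even if those risks are known. The term $(N\xi)^{1/4}$ is the cost of relying on the complete-case responses instead.

To translate these bounds into (1), define the critical oracle loss
$$\xi^*=\ell+\min\big\{N^{1/3}\ell^{2/3},\ N\sqrt{\ell/m}\big\}.$$

**Corollary 1.**

(a) Under the conditions of Theorem 2, the weight (3) satisfies (1) whenever $L^*/\xi^*\to_p\infty$.

(b) There is a constant $c>0$ with the following property. For every sequence $m>N$ and every fixed $t\ge1$, there are finite families satisfying (A1) and (A2) on which $L^*\ge t\xi^*$ with probability tending to one, and on which every weight rule has, for large $N$,
$$\max_PP\{L(\hat w)\ge(1+c/t)L^*\}\ge1/2.$$

(c) For rules that depend only on the complete cases, (b) holds for every $m$ with $N^{1/3}\ell^{2/3}$ in place of $\xi^*$.

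This gives Table 1. The condition in (a) cannot be weakened to $L^*\ge t\xi^*$ for any constant $t$.

## 4. EXAMPLES

### 4.1 A Least Favorable Family

The family behind Theorem 1 consists of $2J$ noisy proxies for one signal. Its unknown parameter is a vector $\theta\in\mathbb R^J$ with $s$ entries equal to $1/s$ and the rest zero. Fix $0<h\le b$ and $\lambda\in\{0,1\}$. For each subject, suppressing the index $i$, draw independently
$$\mu,\varepsilon,U_1,\dots,U_J\sim N(0,1),\qquad W_j\sim N(0,\ b^2+2\lambda h^2\theta_j).$$
Set $y=\mu+\varepsilon$ and
$$X_j^\pm=\mu+\eta_j^\pm,\qquad \eta_j^\pm=h(U_j-\theta^\top U)\pm W_j,\qquad j=1,\dots,J. \tag{5}$$
The linear model holds because
$$\mu=\sum_j\theta_j(X_j^++X_j^-)/2. \tag{6}$$
The proxies are nonsingular. Indeed, suppose that a linear combination of them vanishes. The $W_j$ force equal coefficients within pairs, and $\mu$ forces the coefficients to sum to zero. The $U_j$ then force all of them to be zero.

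We add the intercept and $q+q'$ independent standard normal covariates with zero coefficients. The first $q$ are always observed, and the other $q'$ are observed only in the complete cases. For each proxy there are $m-N$ incomplete cases on which it is the only proxy observed. Thus $K=2J+1$.

Writing $\tau=b^2+h^2(1+1/s)$, we have
$$\operatorname{var}(\eta_j^\pm)=\tau-2(1-\lambda)h^2\theta_j. \tag{7}$$
If $\lambda=0$, the useful proxies are slightly more accurate than the others, and sufficiently many incomplete cases can identify them. If $\lambda=1$, the variance of $W_j$ cancels this advantage exactly. The incomplete cases then have the same distribution for every $\theta$, which is why no number of them removes the term $\sqrt{\xi\ell}$.

### 4.2 Comparison to Complete-Case Cross-Validation

Let $\tilde P_k$ be the hat matrix of model $k$ on the complete cases. Let $\tilde R(w)$ be the expectation of $\|\mu-\sum_kw_k\tilde P_ky\|^2$ given the covariates. Write $\tilde R_k$ for its value at the $k$th vertex of $\mathcal H$, and $\tilde\xi$ for its minimum over $\mathcal H$. The weight $\hat w^{\rm cv}$ of Fang et al. (2019) minimizes
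$$\Big\|\sum_kw_kQ_k(I-\tilde P_k)y\Big\|^2,\qquad Q_k=\operatorname{diag}\{(1-\tilde P_{k,ii})^{-1}\}.$$

Their Theorem 1 asserts (1) for $\hat w^{\rm cv}$ under eight conditions. Conditions (C1) and (C2) bound the error moments and variances. Condition (C7) lets availability depend only on always-observed covariates, and (C8) requires linear conditional means among the covariates. These four hold under (A1). The remaining four are as follows.

(C3) $\tilde P_{k,ii}=O(p_k/N)$, uniformly in $i$ and $k$.

(C4) $K\tilde\xi^{-2G}\sum_k\tilde R_k^G\to0$ almost surely, for some fixed $G\ge1$.

(C5) $p/N\to0$ and $p=O(\tilde\xi)$.

(C6) The complete-case Gram matrices, divided by $N$, have bounded largest eigenvalues.

Under (A1), $\tilde\xi\le\tilde R_1=p$, so the expression in (C4) is at least $K^2p^{-G}$. Hence (C4) already restricts $K$ to the polynomial range in (A2).

**Theorem 3.** Each of the following examples satisfies (A1), (A2), and (C1)–(C8).

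(a) For every $\pi\in(0,1)$, there is a sequence of distributions with $K=2$ and $N/n\to\pi$ for which
$$L(\hat w^{\rm cv})/L^*\ge1/\pi-o_p(1).$$

(b) There is a sequence of finite families with $m=\lceil N^{4/3}\rceil$ on which $N^{1/5}/2\le L^*\le2N^{1/5}$ with probability tending to one, while every estimator $\hat\nu$ satisfies, for large $N$,
$$\max_PP\{\|\hat\nu-\mu\|^2\ge N^{1/10}L^*\}\ge2/3.$$

Part (a) is a counterexample to Theorem 1 of Fang et al. (2019). Their discussion treats the difference between the complete-case and available-case fits as negligible. However, that difference can have squared length of order $p$, while $\tilde\xi\le p$. Part (b) shows that changing the criterion cannot restore the theorem under the same conditions. Neither part contradicts their Lemma 1, which concerns candidates fitted on the complete cases only.

## 5. CONCLUDING REMARKS

Incomplete cases can improve the individual fits as soon as $m$ exceeds $N$. In the worst case, far more are needed before they lower the threshold for optimal weighting. The gain begins near $m=N^{4/3}$ and is exhausted near $m=N^2$.

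The lower bounds hold for any class containing our normal examples, including classes with heteroscedastic errors or covariate-dependent missingness. The examples use correlated covariates and a growing number of patterns. We have not determined the rate for fixed $K$, for well-conditioned designs, or for $\xi>\sqrt N$. The upper bound uses normality and a known error variance, and $\kappa$ has not been calibrated for practice. Whether the same rate is attainable with unknown or unequal error variances remains open.

## APPENDIX: PROOFS

Constants $c,C$ may change from line to line. Unless $O_p$ notation is used or a probability is stated, bounds on random quantities are asserted for large $N$ outside an event of probability $O(N^{-2})$, simultaneously for all $k$. They follow from tail bounds and a union bound over $k\le N^A$. For vectors $z_k$, we write $z(w)=\sum_kw_kz_k$. Let $w^*$ minimize $L$.

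### A.1 Preliminaries and Proof of Lemma 1

Besides the normal tail bound, we use two standard facts.

(F1) If $\zeta$ is a standard normal vector and $\Gamma$ is a square matrix, then
$$|\zeta^\top\Gamma\zeta-\operatorname{tr}\Gamma|\le2\|\Gamma\|_F\sqrt t+2\|\Gamma\|t$$
with probability at least $1-2e^{-t}$ (Bellec 2018, Lemma 3.1).

(F2) The singular values of an $l\times d$ standard normal matrix, $d\le l$, lie within $\sqrt d+t$ of $\sqrt l$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13).

An intercept is easily accommodated in (F2). By rotation invariance, a column of ones may be replaced by $\sqrt l\,\zeta/\|\zeta\|$, with $\zeta$ an independent normal column, without changing the law of the singular values. Moreover, $\|\zeta\|/\sqrt l$ concentrates at one. Hence a standardized design with $l\ge N$ rows and at most $N/2$ columns has squared singular values in $[cl,Cl]$.

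Hat matrices are invariant under standardization, and $d_k=\|\Pi_kP_k\|_F^2$. Therefore
$$\|\Pi_kP_k\|^2\le CN/n_k,\qquad d_k\le\min\{p_k,\ CNp_k/n_k\}. \tag{A.1}$$
In particular, $R_k\ge Nb_k^2/2$.

For $i\in\mathcal S_k$, let $u_{ki}=\mu_i-E(\mu_i\mid x_{ij},j\in\Delta_k)$. Put
$$u_k=(u_{ki})_{i\in\mathcal S_1},\qquad e_k=(u_{ki}+\varepsilon_i)_{i\in\mathcal S_k},\qquad v_k=\Pi_kP_ke_k.$$
The conditional mean is linear, so
$$r_k:=\mu-\hat\mu_k=u_k-v_k.$$

Condition on the design matrix of model $k$. The $u_{ki}$ are then iid $N(0,b_k^2)$ and independent of the errors, and
$$E(u_k^\top v_k)=b_k^2d_k,\qquad E(\varepsilon^\top v_k)=d_k,\qquad E\|v_k\|^2=(1+b_k^2)d_k.$$
It follows that
$$E\|r_k\|^2=E\{(u_k-\varepsilon)^\top r_k\}=R_k. \tag{A.2}$$
We may write $r_k=B_k\zeta$, where $\zeta$ is standard normal in $\mathbb R^{2n_k}$. The matrix $B_k$ has $N$ rows and satisfies
$$\|B_k\|_F^2=R_k,\qquad \|B_k\|^2\le C(b_k^2+N/n_k)\le C.$$

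The variables $\|P_ke_k\|^2/(1+b_k^2)$ and $(n_k-p_k)\hat\sigma_k^2/(1+b_k^2)$ are chi-squared with $p_k$ and $n_k-p_k\ge n_k/2$ degrees of freedom. By (F1) and (A.1),
$$\|v_k\|^2\le C(N/n_k)(p_k+\ell),\qquad |\hat R_k-R_k|\le CN\sqrt{\ell/n_k}. \tag{A.3}$$

As quadratic forms in $\zeta$, $\varepsilon^\top v_k$ and $\varepsilon^\top r_k$ have bounded operator norms. Their Frobenius norms are at most $\sqrt{2d_k}$ and $\sqrt{R_k}$. Hence
$$|\varepsilon^\top v_k-d_k|\le C(\sqrt{\ell d_k}+\ell),\qquad |\varepsilon^\top r_k+d_k|\le C(\sqrt{\ell R_k}+\ell). \tag{A.4}$$

Since $\|B_k^\top B_k\|_F\le\sqrt N\|B_k\|^2$, (F1) also gives $\big|\|r_k\|^2-R_k\big|\le C\sqrt{N\ell}\,(b_k^2+N/n_k)$. Together with (A.3), this yields
$$\big|\hat R_k-\|r_k\|^2\big|\le C\sqrt\ell\,\big(R_k/\sqrt N+N/\sqrt{n_k}\big). \tag{A.5}$$

To prove Lemma 1, let $f_k=\mu-E\mu-u_k$, where $E\mu$ is the unconditional mean. This vector is a function of the design of model $k$, and $\|f_k\|\le C\sqrt N$. The conditional normal tail bound gives $|f_k^\top r_k|\le C\sqrt{N\ell}$.

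The quadratic form $(u_k-\varepsilon)^\top r_k$ has a matrix of rank at most $N$ and bounded norm. By (F1) and (A.2), it is within $C\sqrt{N\ell}$ of $R_k$. Consequently,
$$R_k\le(\mu-E\mu-\varepsilon)^\top r_k+C\sqrt{N\ell}.$$
The vector $\mu-E\mu-\varepsilon$ does not depend on $k$ and has norm at most $C\sqrt N$. Averaging with weights $w$ and applying the Cauchy–Schwarz inequality proves (4). ∎

### A.2 Proof of Theorem 1

The reduction to testing among sparse weight vectors is standard in aggregation (Tsybakov 2003). The work lies in controlling the incomplete cases and the random oracle.

*Step 1: Parameters.* Put
$$\rho_0=\min\{(N\xi)^{1/4},N/\sqrt m\},\qquad \rho=\max(\rho_0,\sqrt\xi).$$
Take $\lambda=1$ if $\sqrt\xi\ge\rho_0$, and $\lambda=0$ otherwise. Then
$$\sqrt\ell\le\rho\le(N\xi)^{1/4},\qquad \rho\sqrt\ell\le\psi(\xi)\le2\rho\sqrt\ell.$$
With $c_0^2=a/200$, use the family (5) with
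$$b=(\xi/N)^{1/4},\quad h=c_0\rho/\sqrt N,\quad s=\lceil\rho/\sqrt\ell\rceil,\quad J=\lceil\rho N^a\rceil,\quad q=0,\quad q'=\lfloor N/4\rfloor.$$
We have $h\le c_0b$, $b\to0$, $s\le2\rho/\sqrt\ell$, and $J\le\sqrt N+1$. Thus (A1), (A2), and the bound on $K$ hold for large $N$. We keep $q$ and $q'$ general in Steps 2–4 for later use.

Among the $s$-subsets of $\{1,\dots,J\}$, the fraction sharing more than $s/2$ elements with a given one is at most $2^s(s/J)^{s/2}$. Greedy selection therefore gives a set $\Theta$ of parameters such that, for large $N$,
$$\log|\Theta|\ge\frac s2\log\frac J{4s}\ge\frac{as\ell}2,\qquad \|\theta-\theta'\|^2\ge\frac1s\quad(\theta\ne\theta'). \tag{A.6}$$
Let $\mathcal P_N=\{P_\theta:\theta\in\Theta\}$.

*Step 2: Information.* Two normal laws with equal means and variance ratio $1+t\ge1/2$ have Kullback–Leibler divergence $\{t-\log(1+t)\}/2\le t^2/2$. The added covariates have the same law for every $\theta$ and contribute nothing.

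For a complete case, reveal $(U,W,T,y)$, where $T=\mu-h\theta^\top U$. This can only increase the information, because $X_j^\pm=T+hU_j\pm W_j$. Define a reference law $P_0$ under which $U\sim N(0,I)$, $W\sim N(0,b^2I)$, and
$$(T,y)\sim N\left(0,\begin{pmatrix}1&1\\1&2\end{pmatrix}\right)$$
are independent.

Under $P_\theta$, the conditional law of $(T,y)$ given $U$ has the same covariance and mean $(-h\theta^\top U,0)$. Its expected divergence from the reference is $h^2\|\theta\|^2=h^2/s$. The $s$ altered coordinates of $W$ contribute at most $2\lambda h^4/(sb^4)$ in total.

For an incomplete case, $y\sim N(0,2)$. Given $y$, the observed proxy is normal with mean $y/2$ and variance $1/2+\operatorname{var}(\eta_j^\pm)$. Under $P_0$, let this variance be $1/2+\tau$. By (7), at most $2s$ patterns differ from the reference. Each of their subjects contributes at most $8(1-\lambda)h^4/s^2$. Summing over all subjects gives
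$$\mathrm{KL}(P_\theta,P_0)\le\frac1s\left\{Nh^2+\frac{2\lambda Nh^4}{b^4}+16(1-\lambda)mh^4\right\}. \tag{A.7}$$

Here $Nh^2=c_0^2\rho^2$. If $\lambda=1$, then $\rho^2=\xi$ and $Nh^4/b^4=c_0^4\rho^2$. If $\lambda=0$, then $\rho^2\le N^2/m$ and $mh^4\le c_0^4\rho^2$. In both cases,
$$\mathrm{KL}(P_\theta,P_0)\le17c_0^2\rho^2/s\le17c_0^2s\ell.$$
By Fano's inequality and (A.6), every estimator $\hat\theta$ satisfies, for large $N$,
$$\max_\theta P_\theta(\hat\theta\ne\theta)\ge1-\frac{17c_0^2s\ell+\log2}{as\ell/2}\ge\frac45. \tag{A.8}$$

*Step 3: Proof of (b).* From now on, $X_j^\pm$ and $\eta_j^\pm$ denote vectors over the complete cases, and $\mathbb U$ is the corresponding $N\times J$ matrix of the $U_j$. The vectors
$$\nu_{\theta'}=\sum_j\theta'_j(X_j^++X_j^-)/2,\qquad\theta'\in\Theta,$$
are observable, and $\nu_\theta=\mu$ under $P_\theta$ by (6). For all $\theta'\ne\theta$, (F2) and (A.6) give
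$$\|\nu_\theta-\nu_{\theta'}\|=h\|\mathbb U(\theta-\theta')\|\ge\tfrac12h\sqrt{N/s}.$$
Given $\hat\nu$, let $\hat\theta$ minimize $\|\hat\nu-\nu_{\theta'}\|$. If $\hat\theta\ne\theta$, then
$$\|\hat\nu-\mu\|^2\ge\frac{Nh^2}{16s}\ge\frac{c_0^2}{32}\rho\sqrt\ell. \tag{A.9}$$
Part (b) follows from (A.8).

*Step 4: The oracle.* Write $X_k=\mu+\eta_k$ for the proxy in pattern $k\ge2$. Put
$$\alpha=\frac1{1+\tau},\qquad g=(1-\alpha)\|\mu\|,\qquad z=\frac{\mu}{\|\mu\|}.$$
Since $b^2\le\tau\le(1+2c_0^2)b^2$ and $Nb^4=\xi$, we have $0.9\xi\le g^2\le1.1\xi$.

The $k$th fit is $\hat\mu_k=\alpha_kX_k+v_k$, where $\alpha_k=\{1+\operatorname{var}(\eta_{ki})\}^{-1}$. By (7),
$$|\alpha_k-\alpha|\,\|X_k\|\le C\sqrt N h^2/s\le Cb\sqrt\ell.$$
Also, $\eta_k$ is independent of $z$, and its entries have variance at most $3b^2$. Using (A.3), we obtain for all $k\ge2$
$$\|\hat\mu_k-\alpha X_k\|\le\delta,\qquad|z^\top\eta_k|\le\delta,\qquad \delta:=C\big\{\sqrt{N(q+\ell)/m}+b\sqrt\ell\big\}. \tag{A.10}$$
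Let $w^\theta$ put weight $\theta_j/2$ on each member of pair $j$. By (6) and (A.10), $L(w^\theta)\le(g+\delta)^2$.

For a lower bound on $L^*$, let $P'$ project onto the part of the full column space that is orthogonal to the intercept, the proxies, and the $q$ common covariates. This projection has rank $q'$. It annihilates $z$ and every $r_k$ with $k\ge2$, while $P'r_1=-P'\varepsilon$. Since $q'/\ell\to\infty$, we have $\|P'\varepsilon\|^2\ge q'/2$.

Furthermore, $z^\top r_k\ge g-2\delta$ for $k\ge2$, and $|z^\top r_1|\le C\sqrt\ell\le C\sqrt\xi$. If $g>2\delta$, every $w\in\mathcal H$ therefore satisfies
$$L(w)\ge(g-2\delta-Cw_1\sqrt\xi)_+^2+\tfrac12q'w_1^2\ge(g-2\delta)^2-C\xi w_1+\tfrac12q'w_1^2.$$
Minimizing over $w_1$ gives
$$(g-2\delta)_+^2-C\xi^2/q'\le L^*\le L(w^\theta)\le(g+\delta)^2, \tag{A.11}$$
whose first inequality is trivial if $g\le2\delta$.

*Step 5: Proof of (a) and (c).* With $q=0$ and $q'=\lfloor N/4\rfloor$, we have $\xi^2/q'=O(1)$ and $\delta^2\le C\ell(N/m+b^2)\le C\xi$. If $N\ell/m=o(\xi)$, then $\delta^2=o(\xi)$. Part (a) follows from (A.11).

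Next, $\sqrt{\xi N/m}\le b\rho_0$ and $\sqrt\xi\le\rho$. Hence $\delta\sqrt\xi\le Cb\rho\sqrt\ell=o(\rho\sqrt\ell)$, and so also $\delta^2=o(\rho\sqrt\ell)$. By (A.11),
$$L(w^\theta)-L^*\le6g\delta+\delta^2+C=o(\rho\sqrt\ell). \tag{A.12}$$

Given a weight rule $\hat w$, define the estimator
$$\hat\nu=\hat w_1\hat\mu_1/\alpha+\sum_{k\ge2}\hat w_kX_k.$$
The constant $\alpha$ does not depend on $\theta$. Since $\hat\mu(w^*)$ is the projection of $\mu$ onto a convex set, $\|\hat\mu(w)-\hat\mu(w^*)\|^2\le L(w)-L^*$ for every $w\in\mathcal H$. With (A.10), this gives
$$\alpha\|\hat\nu-\mu\|\le\|\hat\mu(\hat w)-\hat\mu(w^\theta)\|+2\delta\le\sqrt{L(\hat w)-L^*}+\sqrt{L(w^\theta)-L^*}+2\delta.$$
Part (c) follows from (b) and (A.12).

Finally, suppose that $\hat w$ depends only on the complete cases. Then so do $\hat\nu$ and $\hat\theta$, and the last term in (A.7) can be dropped. We may therefore take $\lambda=0$ and $\rho=(N\xi)^{1/4}$ for every $m$. All other steps are unchanged, and now $\rho\sqrt\ell=\psi_0(\xi)$. ∎

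### A.3 Proof of Theorem 2

Assume $m\ge2N$ in Steps 1–3. The constants in Steps 1 and 2 do not depend on $\kappa$. By (A.1) and (A.3), $\|v_k\|\le C\gamma$ and $d_k\le C\gamma^2$ for $k\ge2$. By (A.5) and Lemma 1,
$$\sum_{k\ge2}w_k\big|\hat R_k-\|r_k\|^2\big|\le C\sqrt\ell\{\sqrt{L(w)}+\gamma\},\qquad w\in\mathcal H. \tag{A.13}$$
Let $u^\circ$ be the point of smallest norm in the convex hull of $u_2,\dots,u_K$.

*Step 1: The pilot.* Write $\check r_k=\mu-\check\mu_k=u_k-\check v_k$. Each refit uses $n_k-N\ge\max(N,m/2)$ subjects. The argument for (A.3) therefore gives
$$\|\check v_k\|\le C\gamma,\qquad N|\check\sigma_k^2-1-b_k^2|\le C\gamma^2.$$
The vector $u_k$ is independent of $\check v_k$, so $|u_k^\top\check v_k|\le C\gamma\sqrt\ell$. Also, $\big|\|u_k\|^2-Nb_k^2\big|\le Cb_k^2\sqrt{N\ell}$. Combining these bounds,
$$\big|N(\check\sigma_k^2-1)-\|\check r_k\|^2\big|\le C\big(R_k\sqrt{\ell/N}+\gamma^2\big).$$
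Apply (2) to the refitted candidates and use Lemma 1. On $\mathcal H_0$ we obtain
$$\big|\check F(w)-\|\check r(w)\|^2\big|\le C\{\sqrt{\ell L(w)}+\gamma^2\}.$$
On $\mathcal H_0$, both $\|\check r(w)\|$ and $\sqrt{L(w)}$ are within $C\gamma$ of $\|u(w)\|$. Hence
$$\big|\check F(w)-\|u(w)\|^2\big|\le C\gamma\{\|u(w)\|+\gamma\}.$$
Compare $\check w$ with a weight representing $u^\circ$ and solve the resulting quadratic inequality. This yields
$$\|u(\check w)\|+\sqrt{L(\check w)}\le C(\|u^\circ\|+\gamma). \tag{A.14}$$

*Step 2: Accuracy of $F$.* We have $r_1=-P_1\varepsilon$ and $P_1r_k=r_k$. Therefore
$$\|\hat\mu_1-\hat\mu_k\|^2=\|r_1\|^2+\|r_k\|^2+2\varepsilon^\top r_k.$$
The error $\omega=\hat L_1-\|r_1\|^2$ can thus be written as
$$\omega=\sum_{k\ge2}\check w_k(\|r_k\|^2-\hat R_k)+2\varepsilon^\top u(\check w)+2\sum_{k\ge2}\check w_k(d_k-\varepsilon^\top v_k).$$
Since $u(\check w)$ is independent of $\varepsilon$, the middle term is at most $C\sqrt\ell\|u(\check w)\|$ in absolute value. By (A.4), (A.13), and (A.14),
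$$|\omega|\le C\sqrt\ell(\|u^\circ\|+\gamma). \tag{A.15}$$

This error may be large, but it matters only through $(1-w_1)\omega$. We claim that
$$(1-w_1)\|u^\circ\|\le\sqrt{L(w)}+C\gamma,\qquad w\in\mathcal H. \tag{A.16}$$
The claim is trivial if $u^\circ=0$. Otherwise put $z=u^\circ/\|u^\circ\|$. The minimum-norm property gives $z^\top u_k\ge\|u^\circ\|$, and hence $z^\top r_k\ge\|u^\circ\|-C\gamma$, for $k\ge2$. Since $z$ and $P_1$ depend only on the covariates, $|z^\top r_1|\le C\sqrt\ell$. Averaging and using $z^\top r(w)\le\sqrt{L(w)}$ proves (A.16).

By (2),
$$F(w)-\omega-L(w)=\sum_{k\ge2}w_k(\hat R_k-\|r_k\|^2)-(1-w_1)\omega.$$
Let $D(w)=L(w)-L^*$. From (A.13), (A.15), and (A.16), there is a constant $C_1$ such that
$$|F(w)-\omega-L(w)|\le C_1\sqrt\ell\{\sqrt{D(w)}+\sqrt{L^*}+\gamma\},\qquad w\in\mathcal H. \tag{A.17}$$

*Step 3: The constraint.* Apply (A.17) at $w$ and at $w^*$, and use $C_1\sqrt{\ell D}\le D/2+C_1^2\ell/2$ and $\ell\le\gamma\sqrt\ell$. For a constant $C_2$ not depending on $\kappa$,
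$$F(w)-F(w^*)\ge\tfrac12D(w)-C_2\sqrt\ell(\sqrt{L^*}+\gamma). \tag{A.18}$$
Since $\hat w$ is feasible in (3), it follows that
$$D(\hat w)\le C\sqrt\ell(\sqrt{L^*}+\gamma). \tag{A.19}$$
If $L^*\le\gamma^2$, then (A.18) also gives $F(w^*)\le\min F+2C_2\gamma\sqrt\ell$. In that case $w^*$ is feasible once $\kappa\ge2C_2$.

*Step 4: The Mallows criterion.* For any $m$,
$$M(w)=\|\varepsilon\|^2+L(w)+\sum_kw_kZ_k,\qquad Z_k=2(\varepsilon^\top r_k+d_k)+\kappa\sqrt{\ell|\hat R_k|}.$$
By (A.3), $\big||\hat R_k|^{1/2}-R_k^{1/2}\big|\le C(N\ell)^{1/4}$. If $\kappa$ is at least twice the constant in (A.4), then
$$-C\sqrt\ell(N\ell)^{1/4}\le Z_k\le C\sqrt\ell\{\sqrt{R_k}+(N\ell)^{1/4}\}.$$
Whenever $w^*$ is feasible, $M(\hat w)\le M(w^*)$. Jensen's inequality and Lemma 1 then give
$$D(\hat w)\le C\sqrt\ell\Big\{\Big(\sum_kw_k^*R_k\Big)^{1/2}+(N\ell)^{1/4}\Big\}\le C\psi_0(L^*+\ell). \tag{A.20}$$

*Step 5: Combining the bounds.* Note that $L^*\le\|P_1\varepsilon\|^2\le N$. There are three cases.

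- If $m<2N$, then $w^*$ is feasible and (A.20) holds. This suffices because $\{N(L^*+\ell)\}^{1/4}\le CN/\sqrt m$.
- If $m\ge2N$ and $L^*\le\gamma^2$, both (A.19) and (A.20) hold.
- If $m\ge2N$ and $L^*>\gamma^2$, then (A.19) gives $D(\hat w)\le C\sqrt{\ell L^*}$. This suffices because $\sqrt{L^*}\le(NL^*)^{1/4}$.

In each case, $D(\hat w)\le C\psi(L^*+\ell)$. ∎

### A.4 Proof of Corollary 1

We have
$$\frac{\psi(\xi)}\xi=\min\left\{\left(\frac{N^{1/3}\ell^{2/3}}\xi\right)^{3/4},\ \sqrt{\frac\ell\xi}+\frac{N\sqrt{\ell/m}}\xi\right\}.$$
For $\xi\ge\xi^*$, this is at most $2\sqrt{\xi^*/\xi}$. Part (a) follows from Theorem 2.

Since $\xi^*\le2N^{1/3}\ell^{2/3}$ and $\ell\le\xi^*\le\ell+N\sqrt{\ell/m}$, the same formula gives $\psi(\xi^*)\ge\xi^*/2$. Moreover,
$$N\ell/m\le\min\big\{\ell,\ \sqrt{\ell/N}\cdot N\sqrt{\ell/m}\big\}=o(\xi^*).$$
Apply Theorem 1 with $a=1/8$ and $\xi=2t\xi^*$, which lies in $[\ell,\sqrt N]$ for large $N$. With probability tending to one, $t\xi^*\le L^*\le4t\xi^*$. Under some member of the family, the excess loss is at least $c\xi^*$ with probability at least $2/3$. This proves (b).

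Part (c) follows in the same way from the last assertion of Theorem 1, because $\psi_0(N^{1/3}\ell^{2/3})=N^{1/3}\ell^{2/3}$. ∎

### A.5 Proof of Theorem 3

Two observations apply to both examples. First, if every $p_k\ge\ell$, each standardized design row has squared norm at most $Cp_k$ by (F1). Condition (C3) then follows from (F2). Second, if all patterns share $q$ columns, $\sum_kw_k\tilde P_k$ is the identity on their span, so $\tilde\xi\ge q$. The exceptional probabilities are summable in $N$, which gives the almost-sure forms of the conditions.

*Proof of (a).* Take
$$n=\lceil N/\pi\rceil,\qquad q=\lfloor N^{1/4}\rfloor,\qquad p=q+1,\qquad\Delta_2=\{1,\dots,q\}.$$
Let the nonconstant covariates be independent standard normal, and let $\mu_i=\beta x_{ip}$ with $\beta>0$ and $N\beta^2=\sqrt q$. Then $q\le\tilde\xi\le\tilde R_k\le\|\mu\|^2+p\le2q$. This gives (C5), and (C4) with $G=1$. Condition (C6) follows from (F2).

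Let $z$ be the residual of the last complete-case column after regression on the others, so that $\tilde P_1-\tilde P_2=zz^\top/\|z\|^2$. Given the other columns, the entries of $z$ are centered normal with variance at most one, and $\|z\|^2\sim\chi^2_{N-q}$. Therefore
$$\|Q_k-I\|=O_p(q/N),\qquad\|Q_1-Q_2\|=O_p(\ell/N).$$

Put $e=(I-\tilde P_1)y$ and $f=(\tilde P_1-\tilde P_2)y$. Then $e^\top f=0$, $\|e\|^2=O_p(N)$, and
$$\|f\|=\beta\|z\|+O_p(1)=q^{1/4}\{1+o_p(1)\}.$$
The delete-one residual vectors are $t_1=Q_1e$ and $t_2=Q_2(e+f)$. Hence $\|t_2-t_1\|^2=\sqrt q\{1+o_p(1)\}$, and
$$t_1^\top(t_2-t_1)=e^\top(Q_1Q_2-I)f+e^\top Q_1(Q_2-Q_1)e=O_p(q^{5/4}/\sqrt N+\ell)=O_p(\ell).$$
Since $\hat w^{\rm cv}_2$ minimizes $\|t_1+w_2(t_2-t_1)\|^2$ over $[0,1]$, it is $O_p(\ell/\sqrt q)=o_p(1)$.

Now $\|r_1\|^2\sim\chi^2_{q+1}$. Because $q=o(N)$, (F2) gives $\|\Pi_2P_2\|^2\le\pi+o_p(1)$. Thus
$$R_2\le\sqrt q+d_2\le\pi q\{1+o_p(1)\}.$$
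Given the design of model 2, $\|r_2\|^2$ has mean $R_2$ and variance $2\|B_2^\top B_2\|_F^2\le CR_2$. It follows that
$$L^*\le\|r_2\|^2\le\pi q\{1+o_p(1)\},\qquad L(\hat w^{\rm cv})=q\{1+o_p(1)\}.$$
This proves (a).

*Proof of (b).* Use the construction of Section A.2 with
$$\xi=N^{1/5},\qquad m=\lceil N^{4/3}\rceil,\qquad a=1/30,$$
but take $q=q'=J$. Then $\lambda=0$, $\rho=N^{3/10}$, $J=\lceil N^{1/3}\rceil$, and $p=4J+1$. Steps 2–4 of that proof apply unchanged.

Here $\delta=O(1)$ and $\xi^2/q'=o(\xi)$, so (A.11) gives $\xi/2\le L^*\le2\xi$. By (A.8) and (A.9), every estimator has loss at least $cN^{3/10}\sqrt\ell$ with probability at least $3/4$ under some $P_\theta$. For large $N$, this loss exceeds $2\xi N^{1/10}$, which gives the asserted bound.

It remains to check (C4)–(C6). Since $\tilde\xi\ge J$ and $p=4J+1$, (C5) holds. We have $\tilde R_1=p$ and, for $k\ge2$,
$$\tilde R_k=\|(I-\tilde P_k)\mu\|^2+p_k\le\|\eta_k\|^2+p\le CN^{3/5}.$$
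The expression in (C4) is therefore $O(N^{2/3-G/15})$, which tends to zero for $G=11$.

Finally, divide every proxy by $\sqrt J$. This changes neither the fits nor the information in the data. The covariance matrix then has bounded largest eigenvalue, and (C6) follows from (F2). ∎
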